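\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Attainable covariances and the exact effect of subsampling for time in-homogeneous cyclic MCMC samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cyclic Markov chain Monte Carlo (MCMC) sampler with $k$ updates contains $k$ time homogeneous subchains, and an expectation can be estimated from one subchain or from all the states.
We ask what relations can hold between the accuracies of these estimators.
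For Gibbs updates, and more generally for positive reversible updates, we characterize up to closure the possible matrices of summed autocovariances between the subchains.
The only constraint is that an explicit quadratic function of the matrix has its numerical range in a sector whose angle is that of a regular $k$-gon.
This yields, for every $k$ and every weighting of the subchains, the exact range of the asymptotic variance relative to that of the full average.
For subsampling once per cycle, the range is $[1,2]$ when $k=2$ and $[(7-\sqrt{22})/3,(7+\sqrt{22})/3]$ when $k=3$.
For large $k$ its endpoints are about $14/k^2$ and $k^2/3$.
Thus discarding states can reduce the variance if and only if $k\geq3$, and the possible gain is unbounded in $k$.
Both endpoints are approached by Gibbs samplers on finite spaces, and by Gaussian examples with linear functions.
\end{abstract}

\section{Introduction}

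Many MCMC algorithms run through a fixed list of $k$ updates over and over.
The deterministic scan Gibbs sampler is the standard example.
The user of such an algorithm can record the state after every update, or only once per cycle.
The second option gives a time homogeneous chain, to which the usual output analysis applies.
\citet{li2024} developed output analysis for the first option, on the grounds that subsampling usually wastes information.
We study what the intermediate states are worth.

Let $\{X_t\}_{t=0}^\infty$ be a $k$-cyclic chain with stationary distribution $\pi$, let $f$ be an $\R^d$-valued function, and let $\theta=\pi(f)$.
For $n$ a multiple of $k$ and $i\in\{1,\dots,k\}$, the same trajectory gives the estimators
\[
\hat\theta_n=\frac1n\sum_{t=1}^n f(X_t),\qquad
\hat\theta_n^{(i)}=\frac kn\sum_{t=0}^{n/k-1}f(X_{kt+i}).
\]
Denote the limits of $n\,\mathrm{Var}(\hat\theta_n)$ and $n\,\mathrm{Var}(\hat\theta^{(i)}_n)$ by $\Sigma$ and $\Sigma_{(i)}$.
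Our question is the following.
\emph{Which joint covariance structures can the $k$ subchains of a Gibbs sampler have, and in particular, how large or small can $\Sigma_{(i)}$ be relative to $\Sigma$?}

For a homogeneous chain, the subchains have a common law, so subsampling cannot help \citep{geyer1992,maceachern1994} unless the cost of evaluating $f$ is counted \citep{owen2017}.
If the kernel is also reversible and positive, the spectral theorem shows that keeping every $k$th state multiplies the variance by a factor in $[1,k]$.
For a cyclic chain, the subchains have different laws, and the classical argument only compares $\Sigma$ with the mean of the $\Sigma_{(i)}$.

The closest earlier work is that of \citet{greenwood1996,greenwood1998}, who proposed combining the subchain averages and derived information bounds for Gibbs samplers.
The optimality of the full average for two components goes back to them.
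It is known that subsampling sometimes helps.
\citet{maceachern2000} obtained gains by tying the subsampling rule to the updates, and \citet{neal2024} reports a gain from thinning in one experimental setting.
Other related results concern control variates for cyclic chains \citep{berg2019} and comparisons of deterministic with random scans \citep{andrieu2016,qin2022,kwonjq2026,kwon2026}.
To our knowledge, neither the attainable covariances nor the worst-case gain or loss from subsampling has been determined for any $k\geq3$.

We determine both, for all $k\geq 2$ and all $d$.
Theorem~\ref{thm:main} describes the closure of the set of attainable matrices of summed autocovariances by one convex matrix inequality.
Theorem~\ref{thm:ratio} deduces the best constants for comparing an arbitrary weighting of the subchains with the full average.
For subsampling it gives
\[
\lambda_k^-\,\Sigma\preceq\Sigma_{(i)}\preceq\lambda_k^+\,\Sigma,
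\qquad k^2\lambda_k^-\to 14.0\ldots,\qquad \lambda_k^+=k^2/3+O(1),
\]
where $\preceq$ is the Loewner order.
Both ends of the interval $[1,k]$ from the homogeneous case are violated as soon as $k\geq3$.
Theorem~\ref{thm:slow} shows that these effects disappear when the autocorrelation time of $f$ is much longer than $k^2$ updates.

The necessity of the matrix inequality comes from the Poisson equations of the cyclic chain, in the form used by \citet{andrieu2016} and \citet{berg2019}.
Sector bounds of a different kind are familiar for products of projections \citep{delyon1999}.
For sufficiency, we reconstruct orthogonal projections from Gram matrices, in the spirit of the interpolation arguments used in worst-case analysis of optimization methods \citep{taylor2017}.
We then turn the projections into coordinate updates by additive secret sharing \citep[see, e.g.,][]{karnin1983}.

Section~\ref{sec:pre} sets up the notation.
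Section~\ref{sec:main} contains the main results, and Section~\ref{sec:ex} works out two Gaussian examples.
The remaining proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Cyclic samplers with positive updates}

Fix $k\geq2$, and let $K_1,\dots,K_k$ be transition kernels on $(\mathcal X,\mathcal F)$ that leave $\pi$ invariant.
Indices of kernels, weights and matrix blocks are read modulo $k$.
The chain moves from $X_{t-1}$ to $X_t$ according to $K_t$.
All variances are computed with $X_0\sim\pi$.
We regard each $K_i$ as a contraction on $L_0^2(\pi)$, the real Hilbert space of square integrable functions with mean zero.

\begin{condition}\label{con:pos}
Each $K_i$ is self-adjoint and positive semidefinite on $L^2_0(\pi)$.
\end{condition}

A Gibbs update is an orthogonal projection, so it satisfies Condition~\ref{con:pos}.
So do data augmentation steps, lazy reversible steps, and hit-and-run and slice updates \citep{rudolf2013}.
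An update may occur several times in a cycle.

For $f:\mathcal X\to\R^d$ with $\pi(\|f\|^2)<\infty$, put $\Psi=\mathrm{Var}_\pi f$ and
\[
\psi(i,l)=E\{(f(X_i)-\theta)(f(X_{i+l})-\theta)^\top\},\qquad l\geq0.
\]

\begin{condition}\label{con:sum}
$\Psi$ is positive definite, and $\sum_{l=1}^\infty\|\psi(i,l)\|<\infty$ for each $i$.
\end{condition}

The summability holds under the polynomial ergodicity and moment assumptions of \citet[Theorem 2]{li2024}.

By a \emph{finite Gibbs sampler} we mean that $\mathcal X$ is a product of $k$ finite sets, $\pi$ is strictly positive on $\mathcal X$, and $K_i$ redraws the $i$th coordinate from its full conditional distribution.
In this case every entry of $K_1\cdots K_k$ is positive.
The sampler is therefore uniformly ergodic, and both conditions hold whenever $\Psi$ is positive definite.

\subsection{Weighted averages and the phase matrix}

The \emph{phase matrix} is the $kd\times kd$ matrix $R$ with $d\times d$ blocks
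\[
R_{ij}=\sum_{l\geq1:\ i+l\equiv j\ (\mathrm{mod}\ k)}\psi(i,l),\qquad i,j\in\{1,\dots,k\}.
\]
The block $R_{ij}$ is the total covariance between a state of subchain $i$ and all later states of subchain $j$.

A \emph{weighting} is a vector $w\in\R^k$ with $\sum_iw_i=1$. Negative entries are allowed.
For $n$ a multiple of $k$, let $\hat\theta_n^w=\sum_iw_i\hat\theta_n^{(i)}$.
Under Condition~\ref{con:sum}, expanding the variance and using dominated convergence gives
\begin{equation}\label{eq:Sw}
\Sigma_w:=\lim_{n\to\infty} n\,\mathrm{Var}(\hat\theta_n^w)
=k\sum_{i}w_i^2\Psi+k\sum_{i,j}w_iw_j(R_{ij}+R_{ji}^\top).
\end{equation}
Let $\one$ be the vector of ones and $\mathbf e_i$ the $i$th coordinate vector.
The weighting $\bar w=\one/k$ gives $\hat\theta_n$, and $\Sigma_{\bar w}=\Sigma$ is the matrix in the central limit theorem of \citet{li2024}.
The weighting $\mathbf e_i$ gives $\Sigma_{(i)}$.

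We call $f$ \emph{standardized} if $\theta=0$ and $\Psi=I_d$.
An affine change of $f$ always achieves this.

\section{Main Results}\label{sec:main}

\subsection{The attainable phase matrices}\label{ssec:att}

\subsubsection{A sector condition}

Throughout, $\alpha$ denotes the angle $\pi/k$, and $\kappa=\cot\alpha$.
Call a real $p\times p$ matrix $Q$ \emph{sectorial} if
\[
\mathrm{Re}(z^*Qz)\geq0\quad\text{and}\quad|\mathrm{Im}(z^*Qz)|\leq\kappa\,\mathrm{Re}(z^*Qz)\quad\text{for all }z\in\mathbb C^p.
\]
The opening of this sector is the interior angle of a regular $k$-gon.
If $A$ and $Z$ are the symmetric and skew-symmetric parts of $Q$, an equivalent requirement is
\begin{equation}\label{eq:sector}
A\succeq0\quad\text{and}\quad\kappa A+\ii Z\succeq0.
\end{equation}
The sectorial matrices form a closed convex cone $\mathcal C$.
When $k=2$, it is the cone of symmetric positive semidefinite matrices.
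For every $k$, the symmetric positive definite matrices lie in the relative interior $\mathrm{ri}\,\mathcal C$.

For a $kd\times p$ matrix $Y$, write $Y_1,\dots,Y_k$ for its $d\times p$ blocks.
Let $L$ be the orthogonal matrix defined by $(LY)_i=Y_{i+1}$.
For $kd\times p$ matrices $W$ and $Y$, put
\[
Q_W(Y)=Y^\top(LW+LY-Y)=\sum_{i=1}^kY_i^\top(W_{i+1}+Y_{i+1}-Y_i).
\]
Let $\mathcal R$ be the set of phase matrices of all $k$-cyclic samplers and standardized $\R^d$-valued functions that satisfy Conditions~\ref{con:pos} and~\ref{con:sum}.
Let $\mathcal R_0\subset\mathcal R$ be the subset arising from finite Gibbs samplers.

\begin{theorem}\label{thm:main}
The sets $\mathcal R_0$ and $\mathcal R$ have the same closure, namely the convex set
\[
\{R\in\R^{kd\times kd}:\ R^\top(L+LR-R)\text{ is sectorial}\}.
\]
More generally, let $W$ be a $kd\times p$ matrix of rank $p$ such that $\sum_iW_i$ has rank $d$.
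Then $\{RW:R\in\mathcal R_0\}$ and $\{RW:R\in\mathcal R\}$ both have closure $\{Y:Q_W(Y)\in\mathcal C\}$.
\end{theorem}

\begin{remark}
For $k\geq3$, a real matrix $Q$ is sectorial if and only if the Hermitian part of $e^{\ii\alpha}Q$ is positive semidefinite.
Since $I-L$ is sectorial, a Schur complement turns the condition in Theorem~\ref{thm:main} into a linear matrix inequality in $R$.
Hence the best constant in any linear inequality among the variances and covariances of the subchain averages is the value of a semidefinite program whose size depends only on $k$ and $d$.
\end{remark}

\subsubsection{Two constructions}

The first lemma shows that $k$ matrix equations, one for each update, can be solved as soon as their sum satisfies a strict form of the sector condition.

\begin{lemma}\label{lem:gram}
(i) If $G_1,\dots,G_k$ are linear maps from $\R^p$ into a real Hilbert space, then $\sum_iG_i^*(G_i-G_{i+1})\in\mathcal C$.

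(ii) If $Q_1,\dots,Q_k$ are real $p\times p$ matrices with $\sum_iQ_i\in\mathrm{ri}\,\mathcal C$, then for some $N$ there are real $N\times p$ matrices $G_i$ such that $G_i^\top(G_i-G_{i+1})=Q_i$ for every $i$.
\end{lemma}

The second lemma shows that coordinate updates can imitate arbitrary projections.

\begin{lemma}\label{lem:gibbs}
Let $P_1,\dots,P_k$ be orthogonal projections on a Euclidean space $E$ whose ranges have trivial intersection, and let $J:\R^d\to E$ be a linear isometry.
Define $R^P$ like the phase matrix, with $J^\top P_{i+1}\cdots P_{i+l}J$ in place of $\psi(i,l)$.
Then $R^P$ lies in the closure of $\mathcal R_0$.
\end{lemma}

Here $\|P_1\cdots P_k\|<1$, because a vector whose norm is preserved by the product must be fixed by every $P_i$.
So the series defining $R^P$ converge.
The two lemmas are proved in Appendix~\ref{app:att}.

\subsubsection{Establishing the characterization}

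\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is the case $W=I_{kd}$ of the second.
Convexity will follow from \eqref{eq:concave} below.

\emph{Necessity.}
Let $R\in\mathcal R$.
The map $J:\R^d\to L_0^2(\pi)$, $Ja=a^\top f$, is an isometry, and $\psi(i,l)=J^*K_{i+1}\cdots K_{i+l}J$.
Fix $r\in(0,1)$, put $A_i=rK_i$, and define linear maps from $\R^p$ to $L_0^2(\pi)$ by
\[
h_i=\sum_{l=1}^\infty A_{i+1}\cdots A_{i+l}JW_{i+l},\qquad g_i=JW_i+h_i.
\]
Then $h_i=A_{i+1}g_{i+1}$.
Write $h_i=JY_i+G_i$, where $Y_i=J^*h_i$ and $J^*G_i=0$.
We get
\[
g_{i+1}^*A_{i+1}(I-A_{i+1})g_{i+1}=h_i^*(g_{i+1}-h_i)
=Y_i^\top(W_{i+1}+Y_{i+1}-Y_i)-G_i^*(G_i-G_{i+1}).
\]
By Condition~\ref{con:pos}, the left side is symmetric and positive semidefinite.
Summing over $i$ and using Lemma~\ref{lem:gram}-(i) gives $Q_W(Y)\in\mathcal C$.
By Condition~\ref{con:sum}, $Y_i=\sum_{l\geq 1}r^l\psi(i,l)W_{i+l}$ tends to $(RW)_i$ as $r\uparrow1$.
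Since $\mathcal C$ is closed, $Q_W(RW)\in\mathcal C$.

\emph{Reduction to the relative interior.}
For $t\in[0,1]$, expansion gives
\begin{equation}\label{eq:concave}
Q_W(tY+(1-t)Y')=tQ_W(Y)+(1-t)Q_W(Y')+t(1-t)(Y-Y')^\top(I-L)(Y-Y').
\end{equation}
The last term is in $\mathcal C$ by Lemma~\ref{lem:gram}-(i), so the closed set $\{Y:Q_W(Y)\in\mathcal C\}$ is convex.
For $Y'=\epsilon LW$,
\[
Q_W(Y')=\epsilon W^\top W-\epsilon^2W^\top(I-L)W.
\]
This is in $\mathrm{ri}\,\mathcal C$ for small $\epsilon>0$, because $W^\top W$ is positive definite and $W^\top(I-L)W$ lies in the linear span of $\mathcal C$.
By \eqref{eq:concave}, every $Y$ with $Q_W(Y)\in\mathcal C$ is a limit of matrices at which $Q_W$ takes values in $\mathrm{ri}\,\mathcal C$.

\emph{Sufficiency.}
We may thus assume $Q_W(Y)\in\mathrm{ri}\,\mathcal C$.
Lemma~\ref{lem:gram}-(ii) gives $N\times p$ matrices $G_i$ with
\[
G_i^\top(G_i-G_{i+1})=Y_i^\top(W_{i+1}+Y_{i+1}-Y_i).
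\]
Let $J$ now be the inclusion of $\R^d$ in $\R^d\oplus\R^N$.
Let $h_i$ be the matrix obtained by stacking $Y_i$ on $G_i$, and let $g_i=JW_i+h_i$.
The last display says that $h_i^\top(g_{i+1}-h_i)=0$.
Hence the orthogonal projection $P_{i+1}$ onto the column space of $h_i$ satisfies $P_{i+1}g_{i+1}=h_i$, that is,
\begin{equation}\label{eq:poisson}
g_i=JW_i+P_{i+1}g_{i+1}.
\end{equation}

Let $E$ be the orthogonal complement of the intersection of the ranges of the $P_i$.
Summing \eqref{eq:poisson} gives $J\sum_iW_i=\sum_i(I-P_i)g_i$.
As $\sum_iW_i$ has rank $d$, the range of $J$ lies in $E$.
The projection onto $E$ commutes with every $P_i$.
Applying it to the $g_i$ therefore preserves \eqref{eq:poisson} and the relation $J^\top g_i=W_i+Y_i$.
On $E$ we have $\|P_1\cdots P_k\|<1$, so iterating \eqref{eq:poisson} gives
\[
Y_i=\sum_{l=1}^\infty J^\top P_{i+1}\cdots P_{i+l}JW_{i+l}=(R^PW)_i.
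\]
Lemma~\ref{lem:gibbs} completes the proof.
\end{proof}

\subsection{The exact effect of reweighting and subsampling}\label{ssec:ratio}

\subsubsection{The optimal constants}

For a weighting $w\neq\bar w$, let $\hat w_j=\sum_{l=1}^kw_le^{2\ii jl\alpha}$, and define
\[
F_w(\phi)=\sum_{j=1}^{k-1}\frac{|\hat w_j|^2\sin^2\phi}{\sin^2(j\alpha)-\sin^2\phi},\qquad0<\phi<\alpha.
\]
Let $\Lambda_w$ be the set of $\lambda\geq0$ such that
\begin{equation}\label{eq:Lambda}
\sin\phi\left\{1+\frac{|\lambda-1|}{\sqrt{F_w(\phi)}}\right\}\leq\sqrt\lambda\qquad\text{for all }\phi\in(0,\alpha).
\end{equation}
The left side is convex in $\lambda$ and grows linearly, so $\Lambda_w$ is a compact interval $[\lambda_w^-,\lambda_w^+]$.
It contains $1$.

\begin{theorem}\label{thm:ratio}
Suppose that Conditions~\ref{con:pos} and~\ref{con:sum} hold, and let $w\neq\bar w$ be a weighting. Then
\[
\lambda_w^-\,\Sigma\preceq\Sigma_w\preceq\lambda_w^+\,\Sigma.
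\]
Conversely, for every $d$ and every $\lambda\in\Lambda_w$, there is a sequence of finite Gibbs samplers and $\R^d$-valued functions along which $\Sigma^{-1}\Sigma_w\to\lambda I_d$.
\end{theorem}

Taking determinants shows that $\Lambda_w$ is also the closure of the range of $\mathrm{ESS}/\mathrm{ESS}_w$, where $\mathrm{ESS}=n(|\Psi|/|\Sigma|)^{1/d}$ is the effective sample size and $\mathrm{ESS}_w$ is its analogue for $\Sigma_w$.
The following corollaries are proved in Appendix~\ref{app:ratio}.

\begin{corollary}\label{cor:thin}
For $w=\mathbf e_i$ we have $F_w(\phi)=1-k\tan\phi\cot(k\phi)$, whatever $i$ is.
The endpoints $\lambda_k^\pm$ of the corresponding interval satisfy the following.
\begin{enumerate}
\item[(i)] $\lambda_2^-=1$, $\lambda_2^+=2$, and $\lambda_3^\pm=(7\pm\sqrt{22})/3$.
\item[(ii)] $(k^2+2)/3\leq\lambda_k^+\leq(k^2+2)/3+\cos^2\alpha$.
\item[(iii)] As $k\to\infty$,
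\[
k^2\lambda_k^-\to\sup_{0<u<\pi}u^2\left\{1+(1-u\cot u)^{-1/2}\right\}^2\approx14.0.
\]
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:weights}
If $k=2$, then $\Sigma\preceq\Sigma_w$ for every weighting, under Conditions~\ref{con:pos} and~\ref{con:sum}.
If $k\geq3$, then $\lambda_w^-<1<\lambda_w^+$ for every weighting $w\neq\bar w$, and $\inf_w\lambda_w^-=\sin^2\alpha$.
\end{corollary}

So when $k\geq3$, every unequal weighting beats the full average for some Gibbs sampler and function, and loses to it for another.

\begin{remark}
Condition~\ref{con:pos} cannot be weakened to reversibility.
Take $k=2$, $\mathcal X=\{-1,1\}$ and $f(x)=x$, and let both kernels change the sign with probability $1-\epsilon$.
Then $\Sigma\to0$ and $\Sigma_{(i)}\to\infty$ as $\epsilon\to0$.
\end{remark}

\subsubsection{Establishing the optimal constants}

Take $d=1$, so that $L$ is $k\times k$, and let $\R_0^k=\{x\in\R^k:\sum_ix_i=0\}$.
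Define a $k\times k$ matrix $S$ by $S\one=0$ and $S=(I+L^\top)(I-L^\top)^{-1}$ on $\R^k_0$.
It is real and skew-symmetric.
For $j\in\{1,\dots,k-1\}$, it has eigenvalue $-\ii\cot(j\alpha)$ on the Fourier vector $(e^{2\ii jl\alpha})_{l=1}^k$.
Thus $\|S\|=\kappa$.
Put
\[
b_w=\sqrt k\,(I-S)(w-\bar w)\in\R_0^k.
\]
The component of $b_w$ along the $j$th Fourier vector has squared norm $|\hat w_j|^2/\sin^2(j\alpha)$.
Therefore
\begin{equation}\label{eq:F}
\|b_w\|^2=\sum_{j=1}^{k-1}\frac{|\hat w_j|^2}{\sin^2(j\alpha)},\qquad
F_w(\phi)=\ip{b_w}{(\cot^2\phi\,I-S^\top S)^{-1}b_w}.
\end{equation}

Let $W$ be the $k\times2$ matrix with columns $\bar w$ and $w-\bar w$.
It satisfies the rank assumptions of Theorem~\ref{thm:main}.
Put $V(Y)=k(W^\top W+W^\top Y+Y^\top W)$.
For standardized $f$, the calculation behind \eqref{eq:Sw} shows that $V=V(RW)$ is the asymptotic covariance matrix of $(\hat\theta_n,\hat\theta_n^w-\hat\theta_n)$.
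In particular, $\Sigma=V_{11}$ and $\Sigma_w=V_{11}+2V_{12}+V_{22}$.

\begin{lemma}\label{lem:two}
A symmetric $2\times2$ matrix $V$ equals $V(Y)$ for some $Y$ with $Q_W(Y)\in\mathcal C$ if and only if the following holds.
There are vectors $x,y\in\R_0^k\oplus\R^2$ and a skew-symmetric $2\times2$ matrix $S'$ with $\|S'\|\leq\kappa$ such that, with $\tilde S=S\oplus S'$,
\begin{equation}\label{eq:xy}
V_{11}=1+\|x\|^2,\qquad V_{12}=\ip xy=\ip{\tilde Sx}y,\qquad V_{22}=\|y\|^2=\ip{b_w}y.
\end{equation}
\end{lemma}

Lemma~\ref{lem:two} is a change of variables, carried out in Appendix~\ref{app:two}.

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
It suffices to treat a standardized scalar $f$.
The matrix inequalities then follow by considering $a^\top f$.
The converse for general $d$ follows by running $d$ independent copies of a finite Gibbs sampler in parallel, which is again a finite Gibbs sampler with $k$ components.
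By Theorem~\ref{thm:main} and Lemma~\ref{lem:two}, we must show that $\Lambda_w$ is the closure of the set of ratios
\[
\lambda=\frac{1+\|x+y\|^2}{1+\|x\|^2}\quad\text{subject to}\quad\ip xy=\ip{\tilde Sx}y,\quad\|y\|^2=\ip{b_w}y.
\]

\emph{Step 1: fixing the direction of $y$.}
If $y=0$, then $\lambda=1$.
Otherwise let $\nu=y/\|y\|$, and put
\[
\beta=\ip{b_w}\nu,\qquad s=\|\tilde S\nu\|,\qquad\tau=s/\sqrt{1+s^2}.
\]
The constraints say that $\beta>0$, $y=\beta\nu$ and $x\perp\nu+\tilde S\nu$.
Since $\nu\perp\tilde S\nu$, the component of $\nu$ orthogonal to $\nu+\tilde S\nu$ has norm $\tau$.
Hence $|\ip x\nu|\leq\tau\|x\|$, and there is a unit vector $x_*\perp\nu+\tilde S\nu$ with $\ip{x_*}\nu=\tau$.
Now
\[
\lambda-1=\frac{\beta^2+2\beta\ip x\nu}{1+\|x\|^2}
\]
lies between the Rayleigh quotients of
\[
M_\nu=\begin{pmatrix}\beta^2&\beta\tau\\ \beta\tau&0\end{pmatrix}
\]
at the vectors $(1,\pm\|x\|)$.
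For $x=tx_*$, it equals the quotient at $(1,t)$.
So, for fixed $\nu$ and $\tilde S$, the closure of the range of $\lambda-1$ is the interval between the eigenvalues of $M_\nu$.
In terms of $\lambda$, this interval is
\[
I_\nu=\left\{\lambda:\ \frac{(\lambda-1)^2}{\beta^2}+\frac1{1+s^2}\leq\lambda\right\}.
\]

\emph{Step 2: $I_\nu\subset\Lambda_w$.}
Let $\phi\in(0,\alpha)$.
The operator $\cot^2\phi\,I-\tilde S^\top\tilde S$ is positive definite.
By \eqref{eq:F} and the Cauchy--Schwarz inequality, $\beta^2\leq F_w(\phi)(\cot^2\phi-s^2)$, that is,
\begin{equation}\label{eq:cs1}
\frac{\beta^2}{F_w(\phi)}+1+s^2\leq\frac1{\sin^2\phi}.
\end{equation}
A second application of the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs2}
\left\{\frac{|\lambda-1|}{\sqrt{F_w(\phi)}}+1\right\}^2
\leq\left\{\frac{(\lambda-1)^2}{\beta^2}+\frac1{1+s^2}\right\}\left\{\frac{\beta^2}{F_w(\phi)}+1+s^2\right\}.
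\end{equation}
Together, these show that every $\lambda\in I_\nu$ satisfies \eqref{eq:Lambda}.

\emph{Step 3: every $\lambda\in\Lambda_w$ lies in some $I_\nu$ with $\nu\in\R_0^k$.}
Every $I_\nu$ contains $1$, so let $\lambda\neq1$.
By \eqref{eq:Lambda}, it is enough to find $\phi$ and $\nu$ for which \eqref{eq:cs1} and \eqref{eq:cs2} are both equalities.
Put $A_\phi=\cot^2\phi\,I-S^\top S$ on $\R_0^k$.
Equality holds in \eqref{eq:cs1} for $\nu_\phi=A_\phi^{-1}b_w/\|A_\phi^{-1}b_w\|$, and this vector has $\beta>0$.
Equality holds in \eqref{eq:cs2} when
\[
|\lambda-1|=\gamma:=\frac{\beta^2}{(1+s^2)\sqrt{F_w(\phi)}}.
\]
Along the path $(\phi,\nu_\phi)$, the quantity $\gamma$ is continuous.
As $\phi\downarrow0$, we have $\nu_\phi\to b_w/\|b_w\|$ and $F_w(\phi)\to0$, so $\gamma\to\infty$.
If $\hat w_1\neq0$, then $F_w(\phi)\to\infty$ and $\gamma\to0$ as $\phi\uparrow\alpha$, and the intermediate value theorem finishes the argument.

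If $\hat w_1=0$, then $\hat w_{k-1}=0$ as well, and $b_w\perp\ker A_\alpha$.
As $\phi\uparrow\alpha$, $F_w(\phi)$ then has a finite positive limit, and $\nu_\phi$ has a limit $\nu_\alpha\perp\ker A_\alpha$.
Inequality \eqref{eq:Lambda} and equality in \eqref{eq:cs1} persist at $\phi=\alpha$.
Continue the path by keeping $\phi=\alpha$ and taking $\nu=\nu_\alpha\cos t+\nu'\sin t$ for $0\leq t<\pi/2$, where $\nu'$ is a unit vector in $\ker A_\alpha$.
Both $\beta^2$ and $\cot^2\alpha-s^2=\ip\nu{A_\alpha\nu}$ are multiplied by $\cos^2t$.
So \eqref{eq:cs1} remains an equality while $\gamma\to0$, and the intermediate value theorem applies again.
\end{proof}

\subsection{Bounds that do not depend on the mixing rate}\label{ssec:slow}

The variances of $\hat\theta_n$ and $\hat\theta_n^w$ can be arbitrarily large when the chain mixes slowly.
The variance of their difference cannot.

\begin{theorem}\label{thm:slow}
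(i) Under Conditions~\ref{con:pos} and~\ref{con:sum}, every weighting satisfies $\Sigma_w\succeq\Psi$ and
\[
\lim_{n\to\infty}n\,\mathrm{Var}(\hat\theta_n^w-\hat\theta_n)\preceq\|b_w\|^2\,\Psi.
\]
The constant $\|b_w\|^2$ cannot be lowered, even for finite Gibbs samplers.
For $w=\mathbf e_i$ it equals $(k^2-1)/3$.

(ii) Suppose that each $K_i$ is an orthogonal projection, that $X_0\sim\pi$, and that $f$ takes values in a real interval of length $\delta>0$.
Then, for every multiple $n$ of $k$ and every $\epsilon>0$,
\[
P\left(|\hat\theta_n^{(k)}-\hat\theta_n|\geq\epsilon\right)\leq2\exp\left(-\frac{3n\epsilon^2}{2k^2\delta^2}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:slow}.
Part (ii) needs no ergodicity, and uses a forward and backward martingale decomposition in the manner of \citet{lyons1988}.
For $d=1$, part (i) and the triangle inequality give
\[
\left|\sqrt{\Sigma_{(i)}/\Sigma}-1\right|\leq\left(\frac{k^2-1}3\cdot\frac{\mathrm{ESS}}n\right)^{1/2}.
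\]
Subsampling therefore has little effect when $\mathrm{ESS}$ is much smaller than $n/k^2$.
Part (i) also shows that the positive definiteness of $\Sigma$, which is a hypothesis in \citet{li2024}, follows from that of $\Psi$ when the updates are positive.

\section{Examples}\label{sec:ex}

In both examples $\pi$ is a centered Gaussian distribution, $f$ is a scalar linear function, and $K_i$ is a Gibbs update along a line.
On the space of linear functions, $I-K_i$ is the orthogonal projection onto the span of one vector, and these $k$ vectors will span the space.
Hence Conditions~\ref{con:pos} and~\ref{con:sum} hold for $f\neq0$, and the equations $g_i=w_if+K_{i+1}g_{i+1}$ have a unique linear solution.
Put $d_i=(I-K_i)g_i$. Then
\begin{equation}\label{eq:d}
\sum_{i=1}^kd_i=f,\qquad\Sigma_w=k\sum_{i=1}^k\|d_i\|^2.
\end{equation}
The first identity is the sum of the $k$ equations.
For the second, note that
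\[
\sum_i\|d_i\|^2=\sum_i\left(\|g_i\|^2-\|g_i-w_if\|^2\right)=\sum_i\left(2w_i\ip f{g_i}-w_i^2\Psi\right),
\]
and substitute $\ip f{g_i}=w_i\Psi+(Rw)_i$.

\subsection{The modified deterministic scan Gibbs sampler}

The experiments of \citet{li2024} use a two-component sampler from \citet{qin2022}, which repeats the cheaper update $k-1$ times and then performs the other once.
Let $\pi$ be the bivariate normal distribution of $(z_1,z_2)$ with unit variances and correlation $r\in(0,1)$.
Let $K_1=\dots=K_{k-1}$ update $z_1$, and let $K_k$ update $z_2$.
The corresponding unit vectors are
\[
v_1=\frac{z_1-rz_2}{\sqrt{1-r^2}},\qquad v_2=\frac{rz_1-z_2}{\sqrt{1-r^2}},\qquad\text{with }\ip{v_1}{v_2}=r.
\]
Take $f=a_1v_1+a_2v_2$, and put $\eta=a_1+ra_2$.
For $i\leq k-2$ we have $K_{i+1}=K_i$, so $d_i=w_i(I-K_i)f=w_i\eta v_1$.
The first identity in \eqref{eq:d} then determines $d_{k-1}$ and $d_k$, and the second gives
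\[
\frac{\Sigma_w}k=\eta^2\sum_{i\leq k-2}w_i^2+\Big(a_1-\eta\sum_{i\leq k-2}w_i\Big)^2+a_2^2.
\]
For $f=v_2$, this yields
\[
\frac\Sigma{\Sigma_{(k)}}=1+\frac{(k-1)(k-2)}{k^2}\,r^2.
\]
The subchain $\{X_{kt}\}$ is the ordinary two-component Gibbs chain.
For this function and any $k\geq3$, repeating the cheap update and averaging over all states thus increases the variance per expensive update, even if the repetitions are free.
This does not conflict with the experiments of \citet{li2024}, which concern other targets and functions.

For $k=3$, this sampler is already extremal.
As $r\uparrow1$,
\[
\Sigma/3\to(5a_1^2-2a_1a_2+11a_2^2)/9,\qquad\Sigma_{(1)}/3\to a_1^2+2a_1a_2+3a_2^2.
\]
The extreme values of the second form divided by the first are the roots of $3\lambda^2-14\lambda+9$.
These are the constants $\lambda_3^\pm$ of Corollary~\ref{cor:thin}.

\subsection{Gaussian samplers with one additional direction}

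Let $k\geq3$.
Take a unit vector $\nu\in\R_0^k$ and a vector $x\in\R_0^k$ with $x\perp\nu+S\nu$.
Let $\pi$ be the standard normal distribution on the hyperplane $\nu^\perp\subset\R^k$, and identify linear functions with vectors.
For $\epsilon>0$, let $K_i$ be the Gibbs update along
\[
v_i=k^{-1/2}\one+\epsilon(\mathbf e_i-\nu_i\nu),
\]
and let $f=\sum_iz_iv_i$, where $z=\bar w+k^{-1/2}x$.
The matrix with columns $v_i$ is $k^{-1/2}\one\one^\top+\epsilon(I-\nu\nu^\top)$.
So the $v_i$ span $\nu^\perp$, and up to scaling their only linear relation is $\sum_i\nu_iv_i=0$.
In a basis formed by $k-1$ of them, this is a coordinatewise Gibbs sampler on $\R^{k-1}$ with one additional line update per cycle.

\begin{proposition}\label{pro:gauss}
For every weighting $w$, we have $\Sigma_w\to1+\|x+\ip{b_w}\nu\nu\|^2$ as $\epsilon\to0$.
Consequently, for $w\neq\bar w$, every $\lambda\in\Lambda_w$ is a limit of ratios $\Sigma_w/\Sigma$ from this family.
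\end{proposition}

\begin{proof}
By \eqref{eq:d}, $d_i=(z_i+t\nu_i)v_i$ for some $t\in\R$.
Moreover $d_i-w_if=K_{i+1}g_{i+1}-K_ig_i$.
Since $(S-I)(L-I)=2(I-\one\one^\top/k)$, the vector
\[
2K_ig_i-\sum_j(S-I)_{ij}(d_j-w_jf)
\]
does not depend on $i$.
Take its inner product with $\nu_iv_i$ and sum over $i$.
As $K_ig_i\perp v_i$ and $\sum_i\nu_iv_i=0$, we get
\[
\sum_{i,j}\nu_i(S-I)_{ij}\left\{(z_j+t\nu_j)\ip{v_i}{v_j}-w_j\ip{v_i}f\right\}=0.
\]
All the inner products tend to $1$ as $\epsilon\to0$.
Also $\nu^\top(S-I)z=0$ and $\nu^\top(S-I)\nu=-1$.
Hence $t\to\nu^\top(I-S)w=k^{-1/2}\ip{b_w}\nu$, and \eqref{eq:d} gives the limit of $\Sigma_w$.
The last assertion follows from Steps 1 and 3 in the proof of Theorem~\ref{thm:ratio}, because $x_*$ can be taken in $\R_0^k$ when $\nu\in\R^k_0$ and $k\geq3$.
\end{proof}

\bigskip
\noindent{\bf\LARGE Appendix}
\appendix

\section{Proofs for Section \ref{ssec:att}}\label{app:att}

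\subsection{Proof of Lemma \ref{lem:gram}}

(i) Complexify the Hilbert space, fix $z\in\mathbb C^p$, and apply the discrete Fourier transform to $(G_1z,\dots,G_kz)$.
By Parseval's identity, $z^*\sum_iG_i^*(G_i-G_{i+1})z$ is a nonnegative combination of the numbers
\[
1-e^{2\ii j\alpha}=2\sin^2(j\alpha)\{1-\ii\cot(j\alpha)\},\qquad j=1,\dots,k-1.
\]
They lie in the sector, because $|\cot(j\alpha)|\leq\kappa$.

(ii) Let $\mathcal A$ be the set of tuples $(G_i^\top(G_i-G_{i+1}))_{i=1}^k$, where $N$ and the $N\times p$ matrices $G_i$ are arbitrary.
Scaling and stacking matrices shows that $\mathcal A$ is a convex cone.
By (i), it is contained in the closed cone $\mathcal D=\{(Q_i)_{i=1}^k:\sum_iQ_i\in\mathcal C\}$.
We show that $\overline{\mathcal A}=\mathcal D$.

First, suppose that $\sum_iQ_i=0$.
Choose matrices $C_i$ with $C_i-C_{i+1}=Q_i$, and set $G_i=\epsilon^{-1}I_p+\epsilon C_i$.
Then $G_i^\top(G_i-G_{i+1})=Q_i+\epsilon^2C_i^\top Q_i$.
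Letting $\epsilon\to0$ shows that $(Q_i)\in\overline{\mathcal A}$.

Next, let $Q\in\mathcal C$ have symmetric part $A$ and skew-symmetric part $Z$.
Put $H=A+\ii Z/\kappa$ if $k\geq3$.
If $k=2$, then $Z=0$, and we put $H=A$.
By \eqref{eq:sector}, $H=B^*B$ for a complex matrix $B$.
Let $G_j$ be the real matrix obtained by stacking the real and imaginary parts of $e^{2\ii j\alpha}B$.
With real parts taken entrywise,
\[
G_j^\top(G_j-G_{j+1})=\mathrm{Re}\{(1-e^{2\ii\alpha})H\}=2\sin^2\alpha\;\mathrm{Re}\{(1-\ii\kappa)H\}=2\sin^2\alpha\;Q.
\]
So $(Q,\dots,Q)\in\mathcal A$.

Every element of $\mathcal D$ is a sum of tuples of these two types, which proves $\overline{\mathcal A}=\mathcal D$.
A convex set in a Euclidean space has the same relative interior as its closure \citep[Theorem 6.3]{rockafellar1970}.
Hence $\mathrm{ri}\,\mathcal D\subset\mathcal A$.
Finally, in the coordinates $(\sum_iQ_i,Q_2,\dots,Q_k)$, the cone $\mathcal D$ is the product of $\mathcal C$ and a linear space.
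So $\mathrm{ri}\,\mathcal D=\{(Q_i):\sum_iQ_i\in\mathrm{ri}\,\mathcal C\}$.

\subsection{Proof of Lemma \ref{lem:gibbs}}

\emph{Step 1: discretization.}
Identify $E$ with $\R^N$.
Let $\mathcal J=\{1,\dots,k,\star\}$ and $P_\star=I$.
Let $Z$ and $\xi_j$, $j\in\mathcal J$, be independent standard normal vectors in $E$.
For a positive integer $m$, let $\mathbb G=(m^{-1}\mathbb Z\cap[-m,m])^N$, and let $\zeta_j$ be the point of $\mathbb G$ nearest to $P_jZ+\xi_j/m$.
Because of the noise terms, the probability mass function $q$ of $\zeta=(\zeta_j)_{j\in\mathcal J}$ is strictly positive on $\mathbb G^{\mathcal J}$.
Each $\zeta_j$ has mean zero, and $\zeta_j\to P_jZ$ in $L^2$ as $m\to\infty$.

On the space of centered square integrable random variables, let $T_i=E(\,\cdot\mid\zeta_i)$ for $i\in\{1,\dots,k\}$.
Define $J_ma=\ip{Ja}{\zeta_\star}$ for $a\in\R^d$, and
\[
\Psi_m=J_m^*J_m,\qquad\psi_m(i,l)=J_m^*T_{i+1}\cdots T_{i+l}J_m.
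\]
Let $v\in E$.
Since $(I-P_i)Z$ is independent of $\zeta_i$, we have $T_i\ip vZ=T_i\ip v{P_iZ}$.
Conditional expectation is the best $L^2$ predictor, so
\[
\big\|T_i\ip vZ-\ip{P_iv}Z\big\|\leq\big\|\ip v{\zeta_i-P_iZ}\big\|\to0.
\]
The $T_i$ are contractions, so induction on $l$ gives $\psi_m(i,l)\to J^\top P_{i+1}\cdots P_{i+l}J$.
Also $\Psi_m\to I_d$.

\emph{Step 2: decay uniformly in $m$.}
We use a standard fact about a standard normal vector $\Xi$ and orthogonal projections $P_i'$ \citep[Chapter 4]{janson1997}.
On the $r$th Wiener chaos, $T_i'=E(\,\cdot\mid P_i'\Xi)$ acts as the $r$th symmetric tensor power of $P_i'$.
Consequently, $T_1'\cdots T_k'$ has norm at most $\rho=\|P_1'\cdots P_k'\|$ on centered variables.

Take $\Xi=(Z,(\xi_j)_{j\in\mathcal J})$, and let $P_i'$ retain only $P_iZ$ and $\xi_i$.
Since $k\geq2$, the ranges of $P_1',\dots,P_k'$ have trivial intersection.
So $\rho<1$, and $\rho$ does not depend on $m$.

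Let $\varphi$ be centered with $\|\varphi\|=1$, and put $\varphi_i=T_i\cdots T_k\varphi$ and $\varphi_{k+1}=\varphi$.
By Pythagoras' theorem, $\sum_i\|\varphi_{i+1}-\varphi_i\|^2=1-\|\varphi_1\|^2$.
Thus $\|\varphi-\varphi_i\|^2\leq k(1-\|\varphi_1\|^2)$.
Moreover $\varphi_i$ lies in the range of $T_i'$, so
\[
1-\rho\leq\|\varphi-T_1'\cdots T_k'\varphi\|\leq\sum_{i=1}^k\|\varphi-T_i'\varphi\|\leq\sum_{i=1}^k\|\varphi-\varphi_i\|\leq k^{3/2}(1-\|\varphi_1\|^2)^{1/2}.
\]
Hence $\|T_1\cdots T_k\|^2\leq1-(1-\rho)^2/k^3$, and $\psi_m(i,l)$ decays geometrically in $l$, uniformly in $m$.
By dominated convergence, the matrix $R_m$ formed from the $\psi_m(i,l)$ tends to $R^P$.

\emph{Step 3: coordinates.}
Give the finite set $\mathbb G$ any abelian group operation $\oplus$.
For $i\in\{1,\dots,k\}$, let the $i$th coordinate of the state $x$ be
\[
x_i=(x_{ij})_{j\in\mathcal J\setminus\{i\}}\in\mathbb G^{\mathcal J\setminus\{i\}}.
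\]
Define $u(x)=(u_j(x))_{j\in\mathcal J}$ by
\[
u_j(x)=\bigoplus_{1\leq i\leq k,\ i\neq j}x_{ij}.
\]
The map $u$ is a surjective group homomorphism, so its fibers have equal size.
Under the strictly positive distribution $\pi(x)\propto q(u(x))$, the vector $u(x)$ therefore has the law of $\zeta$.

Fix all coordinates except $x_i$.
Then $u_i(x)$ is fixed, while $x_i\mapsto(u_j(x))_{j\neq i}$ is a bijection.
Hence the $i$th Gibbs update satisfies
\[
K_i(\varphi\circ u)(x)=E\{\varphi(\zeta)\mid\zeta_i=u_i(x)\}
\]
for every function $\varphi$ on $\mathbb G^{\mathcal J}$.
It follows that $f(x)=J^\top u_\star(x)$, with $u_\star(x)$ regarded as a point of $E$, has covariance matrix $\Psi_m$ and phase matrix $R_m$.
Since $\Psi_m\to I_d$, the phase matrices of the standardized functions $\Psi_m^{-1/2}f$ also tend to $R^P$.

\section{Proofs for Section \ref{ssec:ratio}}\label{app:ratio}

\subsection{Proof of Lemma \ref{lem:two}}\label{app:two}

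For a $k\times2$ matrix $Y$, put
\[
D=\sqrt k\,\{W+(I-L^\top)Y\},\qquad U=\sqrt k\,\{W+(I+L^\top)Y\}.
\]
Direct expansion shows that $2kQ_W(Y)=U^\top D-D^\top D$, and that the symmetric part of $U^\top D$ is $V=V(Y)$.
The columns of $D$ are $k^{-1/2}\one+x_0$ and $y_0$ for some $x_0,y_0\in\R_0^k$.
By the definition of $S$,
\[
U=SD+\sqrt k\,(I-S)W+2k^{-1/2}\one\one^\top Y.
\]
So, up to multiples of $\one$, the columns of $U$ are $Sx_0$ and $Sy_0+b_w$.
Therefore
\[
(U^\top D)_{12}=\ip{Sx_0}{y_0},\qquad V_{22}=\ip{b_w}{y_0}.
\]
The matrix $I-L^\top$ maps onto $\R_0^k$.
Adding $t_1\one$ and $t_2\one$ to the columns of $Y$ leaves $D$ unchanged, and adds $2kt_1$ and $kt_2$ to $V_{11}$ and $V_{12}$.
Thus, as $Y$ varies, $(x_0,y_0,V_{11},V_{12})$ takes every value in $\R_0^k\times\R_0^k\times\R^2$.

The symmetric part of $2kQ_W(Y)$, and the $(1,2)$ entry of its skew-symmetric part, are
\[
A=V-\begin{pmatrix}1+\|x_0\|^2&\ip{x_0}{y_0}\\ \ip{x_0}{y_0}&\|y_0\|^2\end{pmatrix},\qquad c=\ip{Sx_0}{y_0}-V_{12}.
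\]
By \eqref{eq:sector}, $Q_W(Y)\in\mathcal C$ if and only if $A\succeq0$ and $c^2\leq\kappa^2\det A$.
The first condition says that $A$ is the Gram matrix of two vectors $x',y'\in\R^2$.
As $S'$ ranges over the skew-symmetric $2\times2$ matrices with $\|S'\|\leq\kappa$, the number $\ip{S'x'}{y'}$ ranges over $[-\kappa\sqrt{\det A},\kappa\sqrt{\det A}]$.
So the second condition says that $-c=\ip{S'x'}{y'}$ for such an $S'$.
With $x=(x_0,x')$ and $y=(y_0,y')$, these statements and $V_{22}=\ip{b_w}{y_0}$ are exactly \eqref{eq:xy}.

\subsection{Proof of Corollary \ref{cor:thin}}

For $w=\mathbf e_i$, every $|\hat w_j|$ equals $1$.
Start from the identity $\sum_{j=0}^{k-1}\cot(\phi+j\alpha)=k\cot(k\phi)$, and average the terms with indices $j$ and $-j$.
This gives
\[
\sum_{j=0}^{k-1}\frac{\sin\phi\cos\phi}{\sin^2\phi-\sin^2(j\alpha)}=k\cot(k\phi).
\]
Multiplying by $\tan\phi$ yields the formula for $F_w$.
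By \eqref{eq:F}, $\|b_w\|^2=\lim_{\phi\downarrow0}F_w(\phi)/\sin^2\phi=(k^2-1)/3$.

The proof of Theorem~\ref{thm:ratio} shows that $\Lambda_w$ is the union of the intervals $I_\nu$ over unit vectors $\nu\in\R_0^k$ with $\beta>0$.

(i) For $k\in\{2,3\}$, every such $\nu$ has $s=\kappa$, so the largest interval is the one with $\beta=\|b_w\|$.
It is given by $(\lambda-1)^2+1\leq\lambda$ for $k=2$, and by $3(\lambda-1)^2/8+3/4\leq\lambda$ for $k=3$.

(ii) The larger eigenvalue of $M_\nu$ lies in $[\beta^2,\beta^2+\tau^2]$.
The maximum of $\beta^2$ is $(k^2-1)/3$, and $\tau^2\leq\kappa^2/(1+\kappa^2)=\cos^2\alpha$.

(iii) For $u\in(0,\pi)$, let
\[
\eta_k(u)=\frac{k\sin(u/k)}{\sqrt{F_w(u/k)}}=k\left\{\sum_{j=1}^{k-1}\frac1{\sin^2(j\alpha)-\sin^2(u/k)}\right\}^{-1/2}.
\]
This function is decreasing, with limits $k\sqrt{3/(k^2-1)}$ at $0$ and $0$ at $\pi$.
It converges pointwise on $[0,\pi]$ to the continuous extension of $u(1-u\cot u)^{-1/2}$.
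By monotonicity, the convergence is uniform.

Since $\eta_k$ is bounded, the supremum over $\phi$ of the left side of \eqref{eq:Lambda} is continuous in $\lambda$.
It is positive at $\lambda=0$, so it equals $\sqrt\lambda$ at the endpoint $\lambda=\lambda_k^-\leq1$.
That is,
\[
k\sqrt{\lambda_k^-}=\sup_{0<u<\pi}\left\{k\sin(u/k)+(1-\lambda_k^-)\eta_k(u)\right\}.
\]
The right side is bounded in $k$, so $\lambda_k^-\to0$.
Uniform convergence now gives the stated limit.

\subsection{Proof of Corollary \ref{cor:weights}}

Letting $\phi\uparrow\alpha$ in \eqref{eq:Lambda} gives $\lambda_w^-\geq\sin^2\alpha$, which settles the case $k=2$.
If $k\geq3$, then $S\neq0$ and $b_w\neq0$, so some unit vector $\nu\in\R_0^k$ has $\beta>0$ and $s>0$.
For this vector $\det M_\nu<0$, so $1$ is an interior point of $I_\nu\subset\Lambda_w$.

Finally, $F_w(\phi)\geq\|b_w\|^2\sin^2\phi$.
The left side of \eqref{eq:Lambda} is therefore at most $\sin\alpha+|\lambda-1|/\|b_w\|$.
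Any $\lambda>\sin^2\alpha$ thus belongs to $\Lambda_w$ once $\|b_w\|$ is large enough, and this can be arranged by scaling $w-\bar w$.

\section{Proofs for Section \ref{ssec:slow}}\label{app:slow}

\subsection{Proof of Theorem \ref{thm:slow}}

(i) As before, it is enough to consider a standardized scalar $f$.
Let $w\neq\bar w$.
By Theorem~\ref{thm:main} and \eqref{eq:xy}, $\Sigma=1+\|x\|^2\geq1$ and $\Sigma_w=1+\|x+y\|^2\geq1$.
The relation $\|y\|^2=\ip{b_w}y$ gives $V_{22}=\|y\|^2\leq\|b_w\|^2$.
Equality holds for $x=0$ and $y=b_w$, and by Theorem~\ref{thm:main} this value is approached by finite Gibbs samplers.
The value of $\|b_w\|^2$ for $w=\mathbf e_i$ was found in the proof of Corollary~\ref{cor:thin}.

(ii) Let $r_t\in\{0,\dots,k-1\}$ be the remainder of $t-1$ modulo $k$.
Summation by parts within each cycle gives
\[
n(\hat\theta_n^{(k)}-\hat\theta_n)=\sum_{t=1}^nr_t\{f(X_t)-f(X_{t-1})\}.
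\]
Since $K_t$ is a projection, $E\{K_tf(X_t)-K_tf(X_{t-1})\}^2=2\ip{K_tf}{(I-K_t)K_tf}=0$.
The sum therefore equals $M-M'$ almost surely, where
\[
M=\sum_{t=1}^nr_t\{f(X_t)-K_tf(X_{t-1})\},\qquad M'=\sum_{t=1}^nr_t\{f(X_{t-1})-K_tf(X_t)\}.
\]
The terms of $M$ are martingale differences.
By stationarity and the reversibility of each $K_t$, the conditional law of $X_{t-1}$ given $X_t,\dots,X_n$ is $K_t(X_t,\cdot)$.
So the terms of $M'$ are martingale differences in reverse time.
In both sums, the $t$th term lies conditionally in an interval of length $r_t\delta$.

Let $v=\delta^2\sum_tr_t^2\leq nk^2\delta^2/3$.
By Hoeffding's lemma, $Ee^{aM}$ and $Ee^{aM'}$ are at most $e^{a^2v/8}$ for all real $a$.
The Cauchy--Schwarz inequality gives $Ee^{a(M-M')}\leq e^{a^2v/2}$.
Chernoff's bound then yields $P(|M-M'|\geq n\epsilon)\leq2\exp\{-n^2\epsilon^2/(2v)\}$, which proves the claim.

\end{document}
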